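# Performance Limits of Linear Codes for Resistive Random-Access Memory with a Fixed Number of Selector Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The channel decomposition of Song et al. predicts the word error rate (WER) of an $N\times N$ resistive memory from the fluctuation of its sneak path rate under i.i.d. data. We ask whether a well-designed linear code can suppress this fluctuation. For a fixed number $K$ of randomly located active selector failures, we find the capacity of linear and coset codes under optimal decoding. At rates slightly below it, the best such codes have WER $e^{-\Theta(N)}$, whereas nonlinear codes reach $e^{-\Omega(N^2)}$. Under an explicit condition that shortening is strictly harmful, we also determine the second-order rate at small WER and the exact error exponent near capacity. Both are those of uniform i.i.d. data. The condition holds for $K=1$, and for every $K$ if a sneak path leaves a cell at least $5/14$ of its capacity.

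## I. Introduction

A resistive random-access memory (ReRAM) stores a binary array in a crossbar, with a high resistance for 0 and a low resistance for 1. A selector in each cell blocks reverse current. A selector failure (SF) at a cell $(i,j)$ storing 1 is called *active*. It opens a sneak path (SP) around every cell $(m,n)$ with $x_{m,j}=x_{i,n}=1$, which makes a 0 in that cell harder to read. The stored word thus determines the quality of its own channel.

Constrained codes against SPs were studied in [2], [7], detection in [3], [5], and coding that treats SPs as noise in [4]. The rate achievable with i.i.d. inputs and optimal decoding was found in [6]. Song, Gao, Li, Dai and Cai [1] showed that, for i.i.d. data, the fraction of zeros affected by SPs has variance of order $1/N$. They used this to approximate the finite-length WER, and designed linear codes close to that benchmark.

The analyses in [1], [4], [6] fix the input distribution, so they do not limit what a structured code can do. A linear code may have $\Theta(N)$ parity checks inside each row, and these could be designed to exclude the heavy rows and columns that cause outage. Results on nearly binomial weight distributions, such as [10], concern most cosets of codes with large dual distance. A converse must handle every coset of every code.

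In this work we prove such a converse. Near their capacity, linear and coset codes cannot remove the outage: their WER is at least $e^{-O(N)}$, although the block length is $N^2$. Under condition (U) below, they cannot improve even its variance (at small WER) or its exponent (near capacity). It is classical that linearity can cost rate on an asymmetric channel [9]. On a memoryless channel, however, coset codes have exponentially small error at every rate below the uniform-input capacity [8]. For ReRAM this fails.

The proof splits a code into a nearly frozen core and a remainder in which small random sets of cells are almost independent. The split uses the density condition of Edmonds' matroid covering theorem [11]. We then represent a small bias as an average over random subsets, an idea familiar from Samorodnitsky's work on noise operators [12]. Conditioning on the SF rows and columns follows [5], [6].

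Section II gives the model and the results. Section III develops the code decomposition, and Section IV proves the lower bounds. Section V gives matching codes and numerical values. Section VI concludes.

## II. Coded ReRAM System Model and Main Results

Let $\Omega=\{1,\dots,N\}^2$. An *affine code* of rate $R$ is a coset of a subspace of $\mathbb F_2^\Omega$ of dimension $RN^2$. The stored array $X$ is uniform on the code.

As in the simulations of [1], there are $K\ge1$ randomly located active SFs. Given $X\ne0$, their positions $\Psi=((i_k,j_k))_{k\le K}$ are independent and uniform among the cells storing 1. The zero array has no active SF. Cell $(m,n)$ is *exposed* if $X_{m,j_k}X_{i_k,n}=1$ for some $k$.

A cell storing 1 has resistance $R_1$. A cell storing 0 has resistance $R_0'$ if exposed and $R_0$ otherwise, where $R_0>R_0'>R_1$. The decoder sees only the array $Y$ of resistances plus i.i.d. $\mathcal N(0,\sigma^2)$ noise.

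Let $c_0$ and $c_1$ be the capacities, in bits, of the binary-input Gaussian channels with amplitude-to-noise ratios
$$\gamma_0=\frac{R_0-R_1}{2\sigma},\qquad \gamma_1=\frac{R_0'-R_1}{2\sigma}.$$
Thus $0<c_1<c_0<1$. Put $\Delta=c_0-c_1$ and
$$G_q(t)=c_1+\Delta(1-q^2t)^K,\qquad F_q(\alpha)=\alpha G_q(\alpha^2),\qquad M(q)=\max_{0\le\alpha\le1}F_q(\alpha).$$
Write $F=F_{1/2}$. Here $\alpha$ is the fraction of cells in use, the others being *shortened* to 0. Define
$$C_{\rm lin}=M(\tfrac12),\qquad C=F(1)=c_1+\Delta(\tfrac34)^K,\qquad V=2\Delta^2\big[(\tfrac58)^K-(\tfrac9{16})^K\big].$$
The number $C$ is the uniform-input rate of [6]. The ratio $V/N$ is $\Delta^2$ times the leading SP-rate variance of [1] for uniform data.

Let $P^*(N,R)$ be the least WER over all affine codes of rate at least $R$ and all decoders. Let $R^*(N,\epsilon)$ be the largest rate of an affine code with WER at most $\epsilon$. Throughout, $K$, $\sigma$ and the resistances are fixed and $N\to\infty$.

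**Theorem 1 (capacity and error floor).** *For all channel parameters:*

*(a) If $R>C_{\rm lin}$, then $\liminf P^*(N,R)>0$.*

*(b) If $0<R<C_{\rm lin}$, then linear codes achieve WER $e^{-\Omega(N)}$, and nonlinear codes achieve $e^{-\Omega(N^2)}$.*

*(c) There is $\delta_1>0$ such that $P^*(N,C_{\rm lin}-\delta_1)\ge e^{-O(N)}$.*

The exact constants require that shortening be strictly harmful:
$$F(\alpha)\le C-\kappa(1-\alpha)\quad\text{for some }\kappa>0\text{ and all }\alpha\in[0,1].\tag{U}$$
Then $C_{\rm lin}=C$ and $\kappa\le C<1$. Appendix D shows that (U) holds if $K=1$, if $K=2$ and $c_1>\frac3{19}c_0$, and for every $K$ if $c_1\ge\frac5{14}c_0$.

**Theorem 2 (dispersion).** *Assume (U). There is $\epsilon_0>0$ such that, for each $0<\epsilon<\epsilon_0$,*
$$R^*(N,\epsilon)=C-\sqrt{V/N}\,Q^{-1}(\epsilon)+o(N^{-1/2}),$$
*where $Q$ is the Gaussian tail function. Linear codes attain this rate.*

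For distributions $P,P'$ on $\{0,1\}^K$, let $u(P,P')$ be the probability that independent $a\sim P$ and $a'\sim P'$ have disjoint supports. With $U$ uniform and divergences in nats, put
$$E(\delta)=\min\big\{D(P\|U)+D(P'\|U):\ c_1+\Delta u(P,P')\le C-\delta\big\}.$$

**Theorem 3 (error exponent).** *Assume (U). There is $\delta_0>0$ such that, for each $0<\delta\le\delta_0$,*
$$P^*(N,C-\delta)=e^{-NE(\delta)+o(N)}.$$
*Linear codes attain this exponent.*

## III. Code Decomposition and Finite-Length Analysis

Fix an affine code of rate $R$, a decoder with WER $P_e$, and an integer $b\ge2$. Implied constants may depend on $b$ and the channel, but not on the code. A *$p$-random set* $S_p$ contains each coordinate independently with probability $p$.

### A. The Core of a Code

For $A\subseteq\Omega$, the entropy $H(X_A)$ is the rank of the corresponding generator columns. Choose a *core* $\Gamma$ that maximizes $|A|-bH(X_A)$. Put $\zeta=|\Gamma|/N^2$, and let $g$ be the indicator of $\Omega\setminus\Gamma$.

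Let $\tilde X$ be $X$ with its entries on $\Gamma$ replaced by fresh fair bits. Given any value of $X_\Gamma$, the array $\tilde X$ is uniform on an affine space with rank function
$$\rho(A)=H(X_{A\setminus\Gamma}\mid X_\Gamma)+|A\cap\Gamma|.$$
Comparing $\Gamma$ with $\emptyset$ and with $\Gamma\cup A$ gives
$$H(X_\Gamma)\le\zeta N^2/b,\qquad |A|\le b\rho(A)\quad\text{for all }A.\tag{1}$$
Write $\rho(A|B)=\rho(A\cup B)-\rho(B)$. The *nullity* $|A|-\rho(A)$ is nondecreasing in $A$. Define
$$h(p)=\mathbb E\big[|S_p|-\rho(S_p)\big],\qquad \eta=h(c_1)/N^2,\qquad R'=R-\zeta/b+\eta.$$
Since $\eta N^2$ is at most the nullity of $\Omega$, we have $R'\le1-\zeta$. Removing the core makes $h$ vanish quadratically at zero.

**Lemma 1.** *For $p\le c_1/2$, we have $h(p)=O(p^2\eta N^2)$.*

The proof is in Appendix A.

### B. A Sufficient Condition for Decoding Failure

From now until Section V, take $\Psi$ uniform on $\Omega^K$ and independent of $X$. On $\{X\ne0\}$, the true law has density $1\{X_\Psi=\mathbf 1\}\bar X^{-K}$ with respect to this one, where $\bar X\le1$ is the fraction of ones.

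Let $L_1,\dots,L_{2K}$ be the SF columns followed by the SF rows. We call them *lines*, and write $L$ for their union. Define
$$f=\frac1{N^2}\sum_{m,n}g_{m,n}\Big[c_1+\Delta\prod_{k=1}^K\big(1-g_{m,j_k}g_{i_k,n}X_{m,j_k}X_{i_k,n}\big)\Big].\tag{2}$$
Replacing $X$ by $\tilde X$ does not change $f$.

**Lemma 2.** *Condition on values of $\Psi,X_\Gamma,X_L$ with $X_\Psi=\mathbf 1$ and $f\le R'-N^{-3/4}$. Then the decoder fails with probability $1-o(1)$, uniformly in these values.*

The proof is in Appendix B.

Call $\Psi$ *admissible* if it avoids $\Gamma$ and $\rho(\Psi)=K$. By (1), fewer than $K$ cells determine at most $bK$ cells. Hence $\rho(\Psi)<K$ has probability $O(N^{-2})$.

For admissible $\Psi$, the event $X_\Psi=\mathbf 1$ has probability $2^{-K}$ and is independent of $X_\Gamma$. Let $\mathbb P_\Psi$ be the law conditioned on this event and on $X_\Gamma$. All estimates below are uniform in $X_\Gamma$, so we leave the average over it implicit. Writing $\mathbb E_\Psi$ for the average over uniform $\Psi$, Lemma 2 gives
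$$P_e\ge(1-o(1))\,2^{-K}\,\mathbb E_\Psi\Big[1\{\Psi\text{ admissible}\}\,\mathbb P_\Psi\big(f\le R'-N^{-3/4}\big)\Big].\tag{3}$$

By (1), each entry of $\tilde X$ is fair and is correlated with at most $b$ entries. So if $\zeta\to0$, then $\bar X\to1/2$ in probability. In that case the factor $2^{-K}$ in (3) can be dropped at an additive cost of $o(1)$.

### C. Probability Distribution of the SF Rows and Columns

We first treat one line, writing a bit $x$ as the sign $2x-1$. Let $\xi\in\{\pm1\}^N$ be uniform on an affine space, and let $v(p)$ be the mean nullity of a $p$-random set of its coordinates.

For $0<s\le1/2$ and $\beta\in[-s/2,s/2]^N$, define a tilted law $\mu$ as follows.

1. Draw $S=S_s$, and choose a maximal independent set $I\subseteq S$ by a fixed rule.
2. Draw the signs $\xi_n$, $n\in I$, independently with means $\beta_n/s$.
3. Complete $\xi$ uniformly within the affine space.

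Given $S$, this law has density $\prod_{n\in I}(1+\beta_n\xi_n/s)$ with respect to the uniform law. Moreover,
$$\mathbb E_S\prod_{n\in S}(1+\beta_n\xi_n/s)=\prod_{n=1}^N(1+\beta_n\xi_n).\tag{4}$$
Therefore every function $\varphi$ satisfies
$$\mathbb E\,\varphi(\xi)=\mathbb E_\mu\left[\varphi(\xi)\,\frac{\prod_{n\in S\setminus I}(1+\beta_n\xi_n/s)}{\prod_{n}(1+\beta_n\xi_n)}\right].\tag{5}$$

**Lemma 3.** *For $w\in[-1,1]^N$:*

*(a) $\ \mathbb E\big|\sum_nw_n\xi_n\big|\le2v(s)/s+\sqrt{2/s}\,\|w\|_2$.*

*(b) $\ \mathbb E_\mu\big|\sum_nw_n(\xi_n-\beta_n)\big|\le3v(2s)/s+3\sqrt{N/s}$.*

*(c) If $v(c_1)=o(N^{3/4})$ and $v(N^{-1/4})=o(N^{1/4})$, then for each fixed real $\tau$, uniformly in $w$,*
$$\mathbb E\exp\Big(\frac{\mathrm i\tau}{\sqrt N}\sum_nw_n\xi_n\Big)=\exp\Big(-\frac{\tau^2\|w\|_2^2}{2N}\Big)+o(1).$$

The proof is in Appendix C.

Under $\mathbb P_\Psi$, reveal the lines of $\tilde X$ in order. Given the past, line $\ell$ is uniform on an affine space. The cells already fixed, including $\Psi$, lie in the union $L_{-\ell}$ of the other lines. Hence the functions $v$ of the $2K$ lines sum to at most
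$$\nu_\Psi(p)=\sum_\ell\mathbb E\big[|S_p\cap L_\ell|-\rho(S_p\cap L_\ell\mid L_{-\ell})\big].$$
With the other lines fixed, the $N$ choices of $L_\ell$ partition $\Omega$. Their conditional ranks sum to at least $\rho(S_p|L_{-\ell})\ge\rho(S_p)-2KN$. Thus
$$\mathbb E_\Psi\nu_\Psi(p)\le2K\big(h(p)/N+2K\big).\tag{6}$$
Put
$$\omega=\frac{3\nu_\Psi(2s)}{sN}+\frac{6K}{\sqrt{sN}}.$$
By (6) and Lemma 1, uniformly for $1/N\le s\le c_1/4$,
$$\mathbb E_\Psi\,\omega=O\big(s\eta+(sN)^{-1/2}\big).\tag{7}$$

Regard $f$ as a function of the vectors $a_m=(\tilde X_{m,j_k})_k$ and $a'_n=(\tilde X_{i_k,n})_k$. Let $\pi$ be the ideal law under which all these vectors are independent, with $a_m\sim P$ and $a_n'\sim P'$. Write $\bar f_q=\mathbb E_\pi f$ when all entries are i.i.d. Bernoulli$(q)$, and put $\bar f=\bar f_{1/2}$. These quantities are defined for every $\Psi$.

**Lemma 4.** *Let $\Psi$ be admissible. Under $\mathbb P_\Psi$, the mean of $|f-\bar f|$ is at most $\omega$. If $0<t\le s/2$ and all values of $2^KP$ and $2^KP'$ lie in $[1-t,1+t]$, then*
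$$\mathbb P_\Psi\big(f\le\mathbb E_\pi f+4\omega\big)\ge\tfrac12e^{-N(D+12t\omega)},\qquad D=D(P\|U)+D(P'\|U).\tag{8}$$

*Proof.* Under $\pi$, given the earlier lines, the signs of the next line are independent with means $\beta_n\in[-t,t]$. Draw the actual lines successively from the tilted laws with these parameters, and call the joint law $\mu$.

The denominators in (5) multiply to $e^\Lambda$, where
$$\Lambda=\sum_m\ln\big(2^KP(a_m)\big)+\sum_n\ln\big(2^KP'(a_n')\big).$$
Let $J$ be the total size of the sets $S\setminus I$, so that $\mathbb E_\mu J\le\nu_\Psi(s)$. Iterating (5) and using $1-t/s\ge e^{-2t/s}$, every event $\mathcal E$ determined by the lines satisfies
$$\mathbb P_\Psi(\mathcal E)\ge\mathbb E_\mu\big[1_{\mathcal E}\,e^{-\Lambda-2tJ/s}\big].\tag{9}$$

Let $f_\ell$ be the $\pi$-expectation of $f$ given the first $\ell$ lines. Each summand in (2) lies in $[0,1]$ and depends only on $(a_m,a'_n)$. Its conditional expectation therefore involves just one entry of line $\ell$. It follows that
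$$f_\ell-f_{\ell-1}=\frac1N\sum_nw_n^\ell(\xi_n^\ell-\beta_n^\ell),\tag{10}$$
where $|w_n^\ell|\le1$ and $w^\ell$ is determined by the earlier lines. The same holds for $\Lambda/(2tN)$, because each summand of $\Lambda$ is at most $2t$ in absolute value. Lemma 3(b) now gives
$$\mathbb E_\mu|f-\mathbb E_\pi f|\le\omega,\qquad \mathbb E_\mu\big[|\Lambda-ND|+2tJ/s\big]\le3tN\omega.$$
For $P=P'=U$, the lines have their true law under $\mu$, which proves the first claim. In general, Markov's inequality shows that
$$|f-\mathbb E_\pi f|+\frac{|\Lambda-ND|+2tJ/s}{3tN}\le4\omega$$
with $\mu$-probability at least $1/2$. Inserting this in (9) proves (8). ∎

### D. Effect of the Core on the Mean

The core may have any shape. The next lemma shows that no shape does better than random shortening.

**Lemma 5.** *Let $\bar C=M(q)$. If $q=1/2$ and (U) holds, we may instead take $\bar C=C-\kappa\zeta$. Then:*

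*(a) $\mathbb E_\Psi\bar f_q\le\bar C$.*

*(b) If $0<\tau\le1-\zeta$, then with probability at least $p_\tau=\frac\tau4(\tau^2/2)^K$, the pattern $\Psi$ avoids $\Gamma$ and $\bar f_q\le\bar C+3\tau$.*

*Proof.* Let $(m,n)$ be uniform, write $g=g_{m,n}$, and let $r,z$ be any two conditional expectations of $g$. On $\{g=1\}$,
$$G_q(rz)\le\frac{M(q)}{\sqrt{rz}}\le\frac{M(q)}2\Big(\frac1r+\frac1z\Big).$$
With the convention $0/0=0$, both $\mathbb E[g/r]$ and $\mathbb E[g/z]$ are at most 1. Hence
$$\mathbb E[g\,G_q(rz)]\le\bar C.\tag{11}$$
For the second choice of $\bar C$, apply the same argument to $G_{1/2}-\kappa$, using $F(\alpha)-\kappa\alpha\le C-\kappa$.

Taking $r=r_m$ and $z$ to be the row and column densities of $g$ proves (a).

For (b), draw an additional index $j$. If $r_m\ge\tau$, choose it uniformly from $\{j:g_{m,j}=1\}$. Otherwise put $j=*$. Let $p(j)$ be its marginal, and let $p(i|j)$ be the posterior law of the row. Set
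$$z=z_{n,j}=\mathbb E[g\mid n,j]=\sum_ip(i|j)g_{i,n}.$$
Call $j\ne*$ *good* if $p(j)\ge\tau/N$. The probability that $g=1$ and $j$ is not good is at most $2\tau$.

Give cell $(i,j)$ mass $p(i|j)/N$ when $j$ is good, and spread the remaining mass uniformly over $\Omega\setminus\Gamma$. The resulting law $\vartheta$ avoids $\Gamma$ and is at most $2/\tau^2$ times the uniform law. It satisfies
$$T_{m,n}:=\sum_{i,j}\vartheta(i,j)g_{m,j}g_{i,n}\ge\frac1N\sum_{j\text{ good}}g_{m,j}z_{n,j}\ge r_m\,\mathbb E\big[z\,1\{j\text{ good}\}\mid m,n\big].$$
The function $G_q$ is convex and decreasing, with values in $[0,1]$. So Jensen's inequality and (11) give
$$\mathbb E_{\Psi\sim\vartheta^K}\bar f_q=\mathbb E[g\,G_q(T)]\le\bar C+2\tau.$$
By Markov's inequality, $\bar f_q\le\bar C+3\tau$ with $\vartheta^K$-probability at least $\tau/4$. The density bound completes the proof. ∎

## IV. Lower Bounds on the Word Error Rate

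Taking $s=N^{-1/3}$ in (7) gives $\mathbb E_\Psi\omega=O(N^{-1/3})$. Combine this with (3), Lemma 4, Lemma 5(b) at $q=1/2$, and $R'\le1-\zeta$. For every fixed $\tau>0$ we obtain
$$R'\ge\bar C+5\tau\quad\Longrightarrow\quad P_e\ge2^{-K}p_\tau-o(1).\tag{12}$$

### A. Capacity and Error Floor

*Proof of Theorem 1(a).* If $R\ge C_{\rm lin}+6\tau$, take $b\ge1/\tau$ and apply (12). ∎

*Proof of Theorem 1(c).* Take $s=c_1/4$ and $t=s/2$. Fix $q>1/2$ close enough to $1/2$ that the product Bernoulli$(q)$ law satisfies the hypothesis of (8). Since $M$ is strictly decreasing,
$$\tau=(C_{\rm lin}-M(q))/6>0.$$

By (6) and $h(2s)\le h(c_1)$, we have $\mathbb E_\Psi\omega\le24K\eta/c_1+o(1)$. This bound does not involve $b$. So there is $\eta_0\in(0,\tau]$, independent of $b$, such that $\eta\le\eta_0$ implies $\Pr(4\omega>\tau)\le p_\tau/2$ for large $N$.

Now take $b\ge4/\eta_0$ and $\delta_1=\eta_0/4$. A code of rate at least $C_{\rm lin}-\delta_1$ has
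$$R'\ge C_{\rm lin}-\eta_0/2+\eta.$$
If $\eta>\eta_0$, then (12) bounds its WER below by a positive constant.

Otherwise, $R'\ge M(q)+5\tau$. Lemma 5(b) supplies an admissible $\Psi$ with $\bar f_q+4\omega\le M(q)+4\tau$. This single pattern has probability $N^{-2K}$, so (3) and (8) give $P_e\ge e^{-O(N)}$. ∎

### B. Reduction to a Small Core

For the rest of this section assume (U), and fix
$$b=\lceil2/\kappa\rceil,\qquad \zeta_0=\kappa/(16K).$$
Suppose $R\ge C-\kappa\zeta_0/4$. If $\zeta\ge\zeta_0$, then $R'\ge C-\kappa\zeta+\kappa\zeta_0/4$. By (12), $P_e\ge\epsilon_1-o(1)$ for a constant $\epsilon_1>0$.

Now let $\zeta<\zeta_0$. Formula (2) and Lemma 5(a) give
$$\bar f\ge(1-\zeta)C,\qquad \mathbb E_\Psi\bar f\le C-\kappa\zeta.\tag{13}$$
Markov's inequality, applied to $\bar f-(1-\zeta)C$, shows that $\bar f\le C-3\kappa\zeta/4$ with probability at least $\kappa/4$. A pattern is inadmissible with probability at most $K\zeta+o(1)$. Therefore, for large $N$,
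$$\mathcal G=\{\Psi\text{ admissible}:\ \bar f\le C-3\kappa\zeta/4\}\quad\text{has probability at least }\kappa/8.$$
On $\mathcal G$,
$$R'-\bar f\ge R-C+\kappa\zeta/4+\eta.\tag{14}$$

### C. Dispersion

We prove the converse part of Theorem 2. Let $\phi$ be the standard Gaussian density. Choose $d_0>0$ so that
$$Q(d)+4d\phi(d)/\kappa\le1/2\qquad\text{for all }d\ge d_0.$$
Fix $d\ge d_0$ and suppose $R\ge C-d\sqrt{V/N}$. We show that
$$\liminf P_e\ge\min\{Q(d),\ \epsilon_1,\ 2^{-K}\kappa/8\}.\tag{15}$$
This gives the converse with $\epsilon_0=\min\{Q(d_0),\epsilon_1,2^{-K}\kappa/8\}$, on letting $d\uparrow Q^{-1}(\epsilon)$.

By Section IV-B we may assume $\zeta<\zeta_0$. If $\zeta+\eta\ge N^{-3/10}$, the margin in (14) is much larger than $N^{-1/3}$. Lemma 4 with $s=N^{-1/3}$ and (3) then give $P_e\ge2^{-K}\kappa/8-o(1)$. It remains to treat $\zeta+\eta<N^{-3/10}$.

*1) Gaussian limit.* Let $\zeta_\Psi$ be the fraction of pairs $(m,n)$ for which at least one of the cells $(m,n)$, $(m,j_k)$, $(i_k,n)$ lies in $\Gamma$. Its mean is at most $(2K+1)\zeta$. By (6), Lemma 1 and Markov's inequality, all but an $o(1)$ fraction of patterns are admissible and satisfy
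$$\zeta_\Psi=o(1),\qquad \nu_\Psi(c_1)=o(N^{3/4}),\qquad \nu_\Psi(N^{-1/4})=o(N^{1/4}).$$
Fix any sequence of such patterns. Lemma 3(a), applied line by line with $s=N^{-1/4}$, shows that the empirical laws of $(a_m)$ and $(a_n')$ tend to $U$ in probability.

Consider (10) with $\beta=0$. In the absence of a core, the weights of the $k$th column are
$$w_m=-\frac\Delta4\Big(\frac34\Big)^{K-k}2^{-(a_{m,1}+\dots+a_{m,k-1})}.$$
The weights of the $k$th row are the same expression in $a'_n$, up to an error that vanishes as the empirical law of $(a_m)$ tends to $U$. The core changes $\|w\|_2^2/N$ by $O(\zeta_\Psi)$. So for both the $k$th column and the $k$th row,
$$\frac{\|w\|_2^2}N\to\frac{\Delta^2}{16}\Big(\frac9{16}\Big)^{K-k}\Big(\frac58\Big)^{k-1}\quad\text{in probability}.$$
These $2K$ limits sum to $V$. Applying Lemma 3(c) conditionally, from the last line back to the first, proves
$$\sqrt{N/V}\,(f-\bar f)\Rightarrow\mathcal N(0,1).$$
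Since the sequence was arbitrary, the distribution functions converge uniformly over these patterns.

*2) Average over patterns.* Put
$$y=\zeta\sqrt{N/V},\qquad W=\sqrt{N/V}\,(\bar f-C+\kappa\zeta/2).$$
The sharper form of (3) for $\zeta\to0$ gives
$$P_e\ge\mathbb E_\Psi Q(d+W)-o(1).$$
By (13), $W\ge-y$ and $\mathbb E_\Psi W\le0$. On $\mathcal G$ we have $W\le-\kappa y/4$.

If $y\ge4d/\kappa$, then $\mathbb E_\Psi Q(d+W)\ge\kappa/16$. Otherwise,
$$Q(d+W)\ge Q(d)-\phi(d)W.$$
This holds by convexity when $d+W\ge0$, and by the choice of $d_0$ when $d+W<0$. Averaging proves (15). ∎

### D. Error Exponent

We prove the converse part of Theorem 3. The point is that parity checks can raise the exponent in (8) by only $O(\delta s\eta)$, while the rate they waste lowers it by order $\delta\eta$.

*1) A family of tilts.* Let $(P,P')$ attain $E(\delta)$. Its constraint is tight, since moving toward $(U,U)$ lowers the divergence. Product Bernoulli laws show that $E(\delta)=O(\delta^2)$. Pinsker's inequality then gives
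$$\|P-U\|_1+\|P'-U\|_1=O(\delta),\qquad E(\delta)\ge\delta^2/\Delta^2\ge\delta^2.$$

For $0\le\theta\le2$, put $P_\theta=U+\theta(P-U)$, and define $P'_\theta$ likewise. For small $\delta$ these are distributions, and all values of $2^KP_\theta$ and $2^KP_\theta'$ lie within $t=A_1\delta$ of 1, for a constant $A_1$. Their total divergence $D_\theta$ is continuous and convex in $\theta$, so
$$D_\theta\le\theta E(\delta)\qquad(0\le\theta\le1).$$

The function $\psi(\theta)=C-c_1-\Delta u(P_\theta,P_\theta')$ is quadratic, with $\psi(0)=0$, $\psi(1)=\delta$ and $\psi''=O(\delta^2)$. Hence $\delta/2\le\psi'\le2\delta$ on $[0,2]$ for small $\delta$.

*2) Choice of pattern.* Let $R\ge C-\delta$ with $\delta\le\delta_0\le\kappa\zeta_0/4$. By Section IV-B we may assume $\zeta<\zeta_0$. For any fixed $s\le c_1/4$, (7) and Markov's inequality provide $\Psi\in\mathcal G$ with
$$\omega\le A_2s\eta+o(1),\qquad \zeta_\Psi\le A_2\zeta,$$
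where $A_2$ is independent of $s$ and $\delta$.

Choose $s$ so that $4A_2s\le1/2$ and $12A_1A_2s\le1/4$. Then decrease $\delta_0$ so that $t\le s/2$.

Under the tilt $(P_\theta,P'_\theta)$, each summand of (2) that does not involve the core has its mean lowered by $\psi(\theta)$. Every other mean changes by $O(\delta)$. After decreasing $\delta_0$ once more,
$$\mathbb E_\pi f\le\bar f-\psi(\theta)+O(\delta\zeta_\Psi)\le\bar f-\psi(\theta)+\kappa\zeta/8.$$
Together with (14), this gives
$$R'-(\mathbb E_\pi f+4\omega)\ge\psi(\theta)-\delta+\chi-o(1),\qquad \chi=\kappa\zeta/8+\eta/2.\tag{16}$$

*3) Choice of tilt.* Pass to a subsequence along which $\zeta$ and $\eta$ converge, and use the same symbols for their limits. If $\chi>\delta$, then (16) at $\theta=0$, the first claim of Lemma 4, and (3) give $P_e=\Omega(N^{-2K})$.

Otherwise put $\theta_0=1-\chi/(2\delta)$. Then $\psi(\theta_0)\ge\delta-\chi$, so the right side of (16) has a positive limit for every $\theta>\theta_0$. Apply (3) and (8), and let $\theta\downarrow\theta_0$:
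$$\limsup-\frac1N\ln P_e\le D_{\theta_0}+\frac{\delta\eta}4\le E(\delta)-\frac{\chi E(\delta)}{2\delta}+\frac{\delta\eta}4\le E(\delta).$$
The last step uses $E(\delta)\ge\delta^2$ and $\chi\ge\eta/2$. ∎

## V. Code Construction and Numerical Results

### A. Random Linear Codes with Shortening

Keep each cell independently with probability $\alpha$, and set the others to 0. On the kept cells use a uniformly random generator matrix with $RN^2$ rows. For $R$ bounded away from $\alpha$ from below, it has full rank except with probability $e^{-\Omega(N^2)}$. Define $f$ by (2), with $g$ now the indicator of the kept cells. Probabilities in this section refer to the true SF law.

For a candidate pair $(x,\Psi)$, let $W_e$ be the channel that its exposure pattern assigns to cell $e$. Define the score
$$\imath=\sum_{e\text{ kept}}\log_2\frac{2W_e(Y_e|x_e)}{W_e(Y_e|0)+W_e(Y_e|1)}.$$
For a margin $\upsilon>0$, the decoder looks for a unique nonzero message whose score reaches $N^2(R+\upsilon)$ for some $\Psi$.

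The true score has conditional mean $N^2f$ and is $O(N)$-Lipschitz in the noise. If the stored message is nonzero, any other nonzero message has a uniform codeword independent of $Y$, given the kept cells. Conditioning on that codeword's $2K$ lines shows that $\mathbb E\,2^{\imath}\le2^{2KN}$. Gaussian concentration [15] and a union bound yield
$$\Pr(\text{error},\ f\ge R+2\upsilon)\le e^{-\Omega(\upsilon^2N^2)}+2^{O(N)-\upsilon N^2}+2^{-RN^2}.\tag{17}$$

*Proof of Theorem 1(b).* Take $\alpha$ maximizing $F$. For a nonzero message and any fixed $\Psi$, Harris' inequality gives $\mathbb Ef\ge F(\alpha)-O(1/N)$. A cell on a line affects $f$ by $O(1/N)$, and any other cell by $O(1/N^2)$. The bounded differences inequality and a union bound give, for fixed $\upsilon>0$,
$$\Pr\Big(\min_\Psi f<F(\alpha)-\upsilon\Big)\le e^{-\Omega(N)}.\tag{18}$$
With $\upsilon=(F(\alpha)-R)/3$, (17) and (18) prove the claim for linear codes.

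Now discard the codewords counted in (18). Some code in the ensemble retains at least half of its words and has WER $e^{-\Omega(N^2)}$ by (17). Starting from a slightly larger rate proves the nonlinear claim. ∎

*Achievability in Theorems 2 and 3.* Take $\alpha=1$. Except with probability $e^{-\Omega(N^{3/2})}$, we have $\bar X\ge1/2-N^{-1/4}$. We may therefore take $\Psi$ uniform and $X$ uniform given $X_\Psi=\mathbf 1$. This costs a factor $1+o(1)$ when the SF cells are distinct, and a bounded factor otherwise.

If the SFs lie in distinct rows and columns, resampling the $K^2$ crossing cells gives
$$f=c_1+\Delta u(\hat P,\hat P')+O(1/N).$$
Here $\hat P,\hat P'$ are the empirical laws of two independent uniform samples of size $N$. The linear part of $u$ averages $2^{-|a|}$ over each sample, where $|a|$ is the Hamming weight. Its variance is $(5/8)^K-(9/16)^K$. So $\sqrt N(f-C)\Rightarrow\mathcal N(0,V)$. The other patterns have probability $O(1/N)$, and (17) with $\upsilon=N^{-3/4}$ completes Theorem 2.

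For Theorem 3 take $\upsilon=N^{-1/4}$. For patterns with distinct rows and columns, the method of types [16] and compactness give
$$\Pr(f<C-\delta+2\upsilon)\le e^{-NE(\delta)+o(N)}.$$
If two SFs share a line, Harris' inequality gives
$$\mathbb Ef\ge c_1+\Delta\tfrac58(\tfrac34)^{K-2}-O(1/N)=C+\tfrac\Delta9(\tfrac34)^K-O(1/N).$$
These patterns contribute at most $e^{-cN}$, with $c>0$ independent of $\delta$. Decrease $\delta_0$ so that $E(\delta_0)<c$. ∎

### B. The Restrictions on $\delta$ and $\epsilon$

Neither restriction can simply be dropped.

For the exponent, every word on the kept cells has $f$ at least as large as that of the word with ones on all kept cells. The argument for (18) then shows that linear codes achieve WER $e^{-\Omega(N^2)}$ below $M(1)$. If $K=1$ and $c_1<2\Delta$, then $M(1)>c_1$, although $E(C-R)$ is finite for all $c_1\le R<C$.

For the dispersion, shorten a random half of the cells in a small fixed fraction of the rows. With probability bounded away from zero, all SFs fall in those rows and $f$ exceeds $C$ by a constant. Rates above $C$ are therefore achievable when $\epsilon$ is close to 1.

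### C. Numerical Values

Table I uses $R_0=1000\,\Omega$, $R_0'=200\,\Omega$ and $R_1=100\,\Omega$, at the decoding thresholds of the four codes in [1]. Here $c_0\approx1$, and (U) holds in every row.

**Table I.** Rounded values for $N=128$ and $\epsilon=10^{-3}$.

| $K$ | $\sigma$ | Rate in [1] | $c_1$ | $C$ | $C-\sqrt{V/N}\,Q^{-1}(\epsilon)$ |
|---|---|---|---|---|---|
| 2 | 65 | 0.5 | 0.33 | 0.71 | 0.64 |
| 5 | 50 | 0.5 | 0.49 | 0.61 | 0.57 |
| 1 | 37 | 0.8 | 0.69 | 0.92 | 0.89 |
| 2 | 33 | 0.8 | 0.77 | 0.90 | 0.87 |

The last column is only an illustration. We have not bounded the remainder at $N=128$, nor shown that $\epsilon_0>10^{-3}$. Our error floor is also asymptotic, and we do not claim that it explains the floor simulated in [1].

## VI. Conclusion

For a fixed number of random active SFs, we found the capacity of affine codes and proved an error floor of order $e^{-\Theta(N)}$ just below it. Under (U), uniform i.i.d. data give the exact dispersion at small WER and the exact exponent near capacity. In this regime, the fluctuation identified in [1] is a limit on all linear and coset codes, whatever their decoder. Discarding a small fraction of the codewords removes the floor. The exact constants when (U) fails, and the largest valid $\delta_0$ and $\epsilon_0$, remain open.

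## Appendix

### A. Proof of Lemma 1

Let $\mathrm{cl}(A)=\{e:\rho(\{e\}|A)=0\}$. Differentiating the product measure gives
$$h'(t)=\sum_e\Pr\big(e\in\mathrm{cl}(S_t\setminus\{e\})\big).$$
This is nondecreasing in $t$, so $h'(c_1/2)\le2h(c_1)/c_1$.

For $0<t\le c_1/2$, let $r=\lfloor c_1/(2t)\rfloor\ge c_1/(4t)$. Assign each cell independently to at most one of the sets $S^1,\dots,S^r$, choosing each with probability $t$. Put
$$T^\ell=S^1\cup\dots\cup S^\ell,\qquad B^\ell=\mathrm{cl}(S^\ell)\cap\mathrm{cl}(T^{\ell-1}).$$
Submodularity gives $\rho(B^\ell)\le\rho(S^\ell)+\rho(T^{\ell-1})-\rho(T^\ell)$. Summing and using (1),
$$\sum_\ell|B^\ell|\le b\big(|T^r|-\rho(T^r)\big).$$

Suppose $e\in\mathrm{cl}(S^\ell\setminus\{e\})$ for exactly $j\ge1$ indices $\ell$. Then $e\in\mathrm{cl}(T^r\setminus\{e\})$, and $e$ belongs to at least $j-1$ of the sets $B^\ell$. Taking expectations,
$$r\,h'(t)\le h'(rt)+b\,h(rt)\le(2/c_1+b)h(c_1).$$
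Thus $h'(t)=O(t\,h(c_1))$. Integrating from 0 to $p$ proves the lemma. ∎

### B. Proof of Lemma 2

After conditioning, $X$ is uniform on an affine space of dimension at least $(R-\zeta/b)N^2-2KN$. The channel is memoryless with known cell capacities $c_e\in\{c_0,c_1\}$. Formula (2) ignores paths through the core, so $\sum_{e\notin\Gamma}c_e\le N^2f$.

A binary-input Gaussian channel of capacity $c$ conveys at most $cH(B)$ bits about any input bit $B$. Indeed, it is a mixture of binary symmetric channels with known crossover probability. For each of these, mutual information is convex in input entropy by Mrs. Gerber's lemma [13].

Apply this bound conditionally on all other outputs, one cell at a time. Replacing cell $e$ by an erasure channel of capacity $c_e$ then cannot decrease $I(X;Y)$. This is the standard "more capable" comparison [16]. If $T$ is the set of unerased cells, it gives
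$$I(X;Y)\le\mathbb E\rho(T\setminus\Gamma)=\sum_{e\notin\Gamma}c_e-\mathbb E\big[|T|-\rho(T)\big]\le N^2(f-\eta),$$
because every $c_e\ge c_1$. Hence $H(X|Y)\ge N^{5/4}-2KN$.

Let $\mathcal A$ be the linear part of the conditioned space. For independent standard Gaussians $Z_e$,
$$-\log_2\Pr(X|Y)=\log_2\sum_{x\in\mathcal A}\exp\Big(-\sum_{e:x_e=1}(2\gamma_e^2+2\gamma_eZ_e)\Big).$$
Each partial derivative in $Z_e$ is bounded. As in [14], the Gaussian Poincaré inequality gives variance $O(N^2)$. By Chebyshev's inequality, $\Pr(X|Y)\le2^{-N}$ except with probability $O(N^{-1/2})$. Any decoder therefore succeeds with probability at most $2^{-N}+O(N^{-1/2})$. ∎

### C. Proof of Lemma 3

*(a)* Two nonconstant coordinates are either independent or equal up to a fixed sign. The second relation divides them into classes. Let $B$ consist of the constant coordinates and all classes of size at least $2/s$. Its rank is at most $s|B|/2$, so
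$$v(s)\ge\mathbb E|S_s\cap B|-s|B|/2=s|B|/2.$$
Thus $B$ contributes at most $2v(s)/s$. The remaining sum is centered and has variance at most $2\|w\|_2^2/s$.

*(b)* Draw independent signs $\xi'_n$ with means $\beta_n/s$ for all $n$, and use them on $I$. The variable
$$\sum_nw_n\big(1\{n\in S\}\xi_n'-\beta_n\big)$$
is centered and has variance at most $N$. Replacing $\xi'$ by $\xi$ changes it by at most $2|S\setminus I|$, which has mean $2v(s)$.

Given $S$ and $\xi_S$, the coordinates outside $S$ are uniform on an affine space. In that space, the nullity of an $s$-random set $S'$ is at most the original nullity of $S\cup S'$. Its mean is therefore at most $v(2s)$. By (a), these coordinates contribute at most $2v(2s)/s+\sqrt{2N/s}$. Adding the three bounds proves (b).

*(c)* Put $x_n=\tau w_n/\sqrt N$ and $\beta_n=\mathrm i\tan x_n$. The characteristic function equals
$$\prod_n\cos x_n\cdot\mathbb E\prod_n(1+\beta_n\xi_n).$$
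The first factor has the required asymptotic form. We show that the second tends to 1.

Use the algebraic identity (4) with $s=c_1$, and write
$$1+\beta_n\xi_n/c_1=e^{\mathrm iy_n\xi_n}/\cos y_n,\qquad y_n=O(N^{-1/2}).$$
Products of these factors over any subset have bounded modulus. The product over the independent set $I$ has mean 1. The error is therefore at most a constant times
$$\frac{\mathbb E|S\setminus I|}N+\mathbb E\Big|\sum_{n\in S\setminus I}y_n\xi_n\Big|.$$
Apply (a), given $S$, with parameter $N^{-1/4}$. This bounds the error by
$$O\Big(v(c_1)/N+N^{-1/4}v(N^{-1/4})+N^{-3/8}\sqrt{v(c_1)}\Big)=o(1).\qquad∎$$

### D. Sufficient Conditions for (U)

It suffices that $F'>0$ on $[0,1]$. With $t=\alpha^2/4\le1/4$,
$$F'(\alpha)=c_1-\Delta\,m(t),\qquad m(t)=(1-t)^{K-1}\big((2K+1)t-1\big).$$
The function $m$ increases up to $t=3/(2K+1)$ and then decreases. For $K=1,\dots,5$, its maxima on $[0,1/4]$ are
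$$-\tfrac14,\quad\tfrac3{16},\quad\tfrac{27}{64},\quad\tfrac{135}{256},\quad\tfrac{567}{1024}.$$
For $K\ge6$, the maximum is
$$2\Big(1+\frac3{2(K-1)}\Big)^{-(K-1)}\le2\Big(\frac{10}{13}\Big)^5.$$
All these values are below $5/9$. So $c_1\ge\frac59\Delta$, which is equivalent to $c_1\ge\frac5{14}c_0$, suffices for every $K$. The first two values give the conditions stated for $K=1$ and $K=2$. ∎
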